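# Minimax-Optimal Differentially Private Block Descent under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Private coordinate methods are designed to exploit two kinds of structure: Lipschitz constants that vary between blocks of coordinates, and curvature that varies between directions. How much this structure can improve utility has been open. We determine the minimax excess empirical risk, up to polylogarithmic factors, for every family of possibly overlapping blocks, every smoothness matrix, every compact convex set known to contain the solution, and every sample size. Under concentrated differential privacy, a single covering condition gives the answer. For coordinate-wise problems the answer is explicit and also holds under $(\epsilon,\delta)$-privacy. It is attained by a block descent method with logarithmically many steps, which does not need to know the smoothness constants. The optimal rate is often dimension-free, including in cases where every method based on noisy sketched gradients needs polynomially many samples in the dimension. Our algorithms add Gaussian noise to a nonlinear image of a proximal step.

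## 1 Introduction

Coordinate Descent (CD) methods benefit from a fine description of the objective. In place of one Lipschitz constant and one smoothness constant, they use a constant for each block, or a whole smoothness matrix (Nesterov, 2012; Safaryan et al., 2021).

Under differential privacy (DP), such a description also affects the attainable accuracy. The worst-case Euclidean rate grows with the square root of the dimension (Bassily et al., 2014), and one hopes that finer assumptions reduce this cost.

Mangold et al. (2022) pursued this idea with DP-CD. Their lower bounds do not account for smoothness, and they left optimality under smoothness open. Maranjyan, Sadiev and Richtárik (2024) introduced DP-SkGD, which allows arbitrary overlapping blocks, each with its own Lipschitz constant, and samples them according to their smoothness. They proposed general smoothness matrices and general descent directions as future work.

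We determine the best utility that any private algorithm can achieve in the model of Maranjyan et al., including both proposed extensions. Smoothness turns out to help far more than the existing bounds show, and for a different reason. It makes some errors harmless, which reduces the amount of information that must be released.

## 2 Problem Formulation and Contributions

We study unconstrained empirical risk minimization,
$$
w^\star\in\arg\min_{w\in\mathbb R^d}\Big\{f(w):=\frac1n\sum_{i=1}^n\ell(w;\zeta_i)\Big\},\qquad f^\star:=f(w^\star).
$$
A problem class is described by three sets, which need not be related:

- the unit ball $\mathcal B$ of the norm in which the losses are Lipschitz;
- the set $\mathcal E=\{v:\langle\mathbf Mv,v\rangle\le1\}$, where $\mathbf M$ is the smoothness matrix;
- a convex set $W$ known to contain $w^\star$.

Let $H(W,A)$ be the natural logarithm of the least number of translates of $A$ that cover $W$. For $N\ge1$, define
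$$
\alpha_{\rm cov}(N):=\inf\Big\{\alpha>0:\ H\big(W,\ \tau\alpha\mathcal B+\sqrt\alpha\,\mathcal E\big)\le (N/\tau)^2\ \text{ for all }\tau\ge1\Big\}.\tag{1}
$$
Here $N$ will be the sample size scaled by the privacy level. Informally, a $1/\tau$ fraction of the data can reveal about $(N/\tau)^2$ nats, and it can force the algorithm to locate $w^\star$ to within $\tau\alpha\mathcal B+\sqrt\alpha\mathcal E$. We prove that this is the only obstruction.

### 2.1 Summary of Contributions

- In Section 4 we introduce DP-Lift and show that (1) is the minimax risk under concentrated DP, up to polylogarithmic factors (Theorem 4.2).
- In Section 4.2.1 we treat coordinate-wise problems. We give an explicit formula, a matching lower bound under $(\epsilon,\delta)$-DP, and a block descent method that attains it (Theorem 4.3).
- We show that a diagonal $\mathbf M$ need not be known, because one algorithm is near-optimal for all of them at once. For non-diagonal $\mathbf M$ this is impossible (Theorem 4.4).
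- In Section 4.3 we show that no choice of sampling probabilities, step sizes or adaptive linear sketches makes DP-SkGD optimal in general (Proposition 4.6).

## 3 Preliminaries and Assumptions

### 3.1 Norms and Sketches

For $\mathbf M\succeq0$, write $\|v\|_{\mathbf M}^2=\langle\mathbf Mv,v\rangle$.

**Definition 3.1 (Sketch norm).** Fix directions $a_1,\dots,a_D\in\mathbb R^d$ and a bounded set $\mathcal P\subset\mathbb R_+^D$ such that
$$
\|g\|_*^2:=\sup_{p\in\mathcal P}\sum_{j=1}^Dp_j\langle a_j,g\rangle^2
$$
defines a norm. Its dual norm $\|\cdot\|$ is a *sketch norm*. We write $\mathcal B$ and $\mathcal G$ for the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$. The norm is *diagonal* if $D=d$ and $a_j=e_j$.

Our bounds lose powers of $\log D$, and lose nothing in the size of $\mathcal P$. The definition includes the following cases.

- **Arbitrary blocks.** The component Lipschitzness of Maranjyan et al. (2024) corresponds to $\|g\|_*=\max_U\|\mathbf I_Ug\|_2/L_U$, where $\mathbf I_U$ keeps the coordinates in $U$. This covers full, single-coordinate, block and nice sampling.
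- **The $\ell_q$ norms**, $1\le q\le2$. These are diagonal sketch norms.
- **General directions.** For any $k$ matrices $\mathbf C_i\in\mathbb R^{d\times d}$ with no common kernel, $\|g\|_*=\max_i\|\mathbf C_ig\|_2$ has $D\le kd$.

### 3.2 Assumptions

**Assumption 3.2 (Convexity and Lipschitzness).** Each $\ell(\cdot;\zeta)$ is convex and 1-Lipschitz in the sketch norm $\|\cdot\|$.

**Assumption 3.3 (Matrix smoothness).** The function $f$ is differentiable, and for all $w,v$,
$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12\|v\|_{\mathbf M}^2.$$

**Assumption 3.4 (Location).** Some minimizer of $f$ lies in a given compact convex set $W$.

We call the problem **coordinate-wise** if the norm is diagonal, $\mathbf M=\mathrm{Diag}(M_1,\dots,M_d)$, and $W$ is invariant under sign changes of coordinates. In that case, shrinking any coordinates of a point of $W$ keeps it in $W$. The same holds for $\mathcal B$ and $\mathcal G$.

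### 3.3 Differential Privacy

Neighboring datasets differ in one record. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if their Rényi divergence of each order $\beta>1$ is at most $\beta\rho$.

We use four facts from Bun and Steinke (2016).

1. Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
2. The parameters $\rho$ add under adaptive composition.
3. On datasets differing in $k$ records, the output laws have KL divergence at most $\rho k^2$.
4. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

We identify a record with its loss function. Privacy must hold for all datasets satisfying Assumption 3.2. The *minimax risk* is the infimum over private algorithms of the supremum of $\mathbb E[f(w^{\rm priv})-f^\star]$ over datasets satisfying Assumptions 3.2–3.4. We denote it by $\mathfrak R_\rho$ or $\mathfrak R_{\epsilon,\delta}$, according to the privacy notion.

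### 3.4 Lifting

A sketch norm can be far from Euclidean. The next lemma gives a nonlinear change of variables in which Euclidean sensitivity is nevertheless the right measure.

**Lemma 3.5 (Proof in Appendix B).** Let $\Lambda\ge\max\{2,\log 2D\}$. There are a squared norm $\psi$ and a map $\phi:\mathbb R^d\to\mathbb R^{2D}$ such that, for all $x,x'$:

1. $\|x\|^2/e\le\psi(x)\le2\|x\|^2$;
2. $\|\phi(x)-\phi(x')\|_2^2\le68\Lambda\,\mathrm{Gap}(x,x')$, where $\mathrm{Gap}(x,x'):=\psi(x)+\psi(x')-2\psi\big(\frac{x+x'}2\big)$;
3. $\|x-x'\|\le3\Lambda\|\phi(x)-\phi(x')\|_2$.

For a diagonal norm, write $\phi(x)=(y_j,z_j)_{j\le d}$. Then $|z_j|\le|y_j|$ and $\psi(x)=\sum_jy_j^2$. Moreover, for every $\kappa\in\mathbb R^d$,
$$
\psi\big((\kappa_jx_j)_j\big)\le\sum_j\kappa_j^2y_j^2,\qquad x_j=\|e_j\|_*\,y_j\exp\Big(\frac{\Lambda-1}2\cdot\frac{z_j}{y_j}\Big)\ \text{ if }y_j\ne0.\tag{2}
$$

## 4 Differentially Private Lifted Descent

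Each step of DP-Lift computes a proximal step, lifts it by $\phi$, and adds Gaussian noise. A decoder then recovers the step to constant accuracy, and the search radius is halved.

Let $N=n\sqrt\rho\ge1$, and let $\alpha>0$ be a target accuracy. Set
$$
\Lambda=\lceil\log_2(8DN)\rceil,\quad K=10^6\Lambda^4,\quad\lambda=K^4\alpha,\quad T=\lceil\log_2(2N)\rceil,
$$
$$
\tau_t=2^{T-t},\quad r_t=K\tau_t\alpha,\quad m_t=(N/\tau_t)^2,\quad\sigma_t=K^{-2}m_t^{-1/2}.
$$

> **Algorithm 1: DP-Lift**
>
> For $t=0,\dots,T-1$:
> 1. Let $x^t$ minimize $J_t(x):=f(w^t+r_tx)+\lambda\psi(x)+\Omega_t(x)$.
> 2. Release $\tilde\phi^t=\phi(x^t)+\eta^t$, where $\eta^t\sim\mathcal N(0,\sigma_t^2\mathbf I)$.
> 3. Decode $\tilde\phi^t$ to $\hat x^t$. If $\psi(\hat x^t)>4\Lambda$, reset $\hat x^t=0$.
> 4. Set $w^{t+1}=w^t+r_t\hat x^t$.
>
> Output $w^T$.

Two variants specify the starting point, the convex penalty $\Omega_t$ and the decoder.

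**Cover decoding (DP-Lift-C).** Let $Z_t$ be the set of centers of a smallest cover of $W$ by translates of $\tau_t\alpha\mathcal B+\sqrt\alpha\mathcal E$. Take $w^0\in Z_0$ and
$$
\Omega_t(x)=K^2\min_{w\in W}\|w^t+r_tx-w\|_{\mathbf M}^2 .
$$
For $c\in Z_t$, let $x_c$ minimize $\lambda\psi(x)+K^2\|w^t+r_tx-c\|_{\mathbf M}^2$. The decoder returns the $x_c$ whose lift $\phi(x_c)$ is nearest to $\tilde\phi^t$.

**Block decoding (DP-Lift-B).** This variant is for coordinate-wise problems. Take $w^0=0$. Let $\Omega_t(x)$ be $0$ if $r_tx\in W$ and $+\infty$ otherwise. Write $\tilde\phi^t=(\tilde y_j,\tilde z_j)_j$ and select the block
$$
S_t=\{j:|\tilde y_j|\ge\vartheta_t\},\qquad\vartheta_t=1/(20\sqrt{m_t}).
$$
On $S_t$, compute $\hat x^t_j$ by substituting $(\tilde y_j,\tilde z_j)$ into (2). Set the other coordinates to zero. Each step thus solves one convex program and updates one privately selected block. The matrix $\mathbf M$ is never used.

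### 4.1 Privacy Guarantees

**Theorem 4.1 (Proof in Appendix C).** Under Assumption 3.2, both variants are $\rho$-zCDP. In particular, for $\epsilon\le1$ and $\delta\le1/3$, they are $(\epsilon,\delta)$-DP when $\rho=\epsilon^2/(9\log(1/\delta))$.

### 4.2 Utility Guarantees

The notation $\widetilde{\mathcal O}$ hides an absolute constant and a fixed power of $\log(2DN)$. It hides no dependence on $\mathcal P$, $\mathbf M$ or $W$.

**Theorem 4.2 (Proof in Appendices D and E.1).** Take any sketch norm, any $\mathbf M\succeq0$ and any compact convex $W$. If $\rho<1/2$ and $N=n\sqrt\rho\ge1$, then
$$
\tfrac1{32}\,\alpha_{\rm cov}(N)\ \le\ \mathfrak R_\rho\ \le\ \widetilde{\mathcal O}\big(\alpha_{\rm cov}(N)\big).
$$
More precisely, for every $\alpha>\alpha_{\rm cov}(N)$, DP-Lift-C satisfies $\mathbb E[f(w^T)-f^\star]\le\Lambda K^4\alpha$.

#### 4.2.1 Coordinate-wise Problems

For a nonnegative vector $c$, let $\mathrm{tail}_k(c)$ be the sum of all but its $k$ largest entries. With $k$ ranging over integers, define
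$$
\alpha_{\rm blk}(N):=\max_{0\le k\le N^2-1}\ \max_{g\in\mathcal G,\ w\in W}\ \mathrm{tail}_k\Big(\min\Big\{\tfrac{\sqrt{k+1}}N|g_jw_j|,\ M_jw_j^2\Big\}\Big)_{j\le d}.\tag{3}
$$
Directly from the definition,
$$\alpha_{\rm blk}(N/c)\le c\,\alpha_{\rm blk}(N)\qquad\text{for }1\le c\le N.\tag{4}$$

**Theorem 4.3 (Proof in Appendices D and E.2).** Consider a coordinate-wise problem. For every positive $\alpha\ge6\alpha_{\rm blk}(N)$, DP-Lift-B satisfies $\mathbb E[f(w^T)-f^\star]\le\Lambda K^4\alpha$. If $\epsilon\le1$, $0<\delta\le1/(24n)$ and $n\epsilon\ge3\sqrt{\log(1/\delta)}$, then
$$
\tfrac1{7200}\,\alpha_{\rm blk}(n\epsilon)\ \le\ \mathfrak R_{\epsilon,\delta}\ \le\ \widetilde{\mathcal O}\Big(\alpha_{\rm blk}(n\epsilon)\sqrt{\log(1/\delta)}\Big).
$$

DP-Lift-B depends on $\mathbf M$ only through the choice of $\alpha$, and that choice can be made privately.

**Theorem 4.4 (Proof in Appendix F.1).**

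**(a) Diagonal smoothness need not be known.** Fix a diagonal norm and a sign-invariant $W$, and let $R=\max_{w\in W}\|w\|$. Fix an integer $I\ge1$ with $N^2\ge2I+2$. There is one $\rho$-zCDP algorithm such that, for every diagonal $\mathbf M$ for which Assumptions 3.2–3.4 hold,
$$\mathbb E[f(w^{\rm priv})-f^\star]=\widetilde{\mathcal O}\big(I\,(\alpha_{\rm blk}(N)+2^{-I}R)\big).$$

**(b) Non-diagonal smoothness must be known.** Let $\mathcal B=W$ be the Euclidean unit ball, and let $d\ge128N^3$. Each matrix $\mathbf M_a=aa^\top+\mathbf I/N$ with $\|a\|_2=1$ has $\mathfrak R_\rho=\widetilde{\mathcal O}(1/N)$. However, every single $\rho$-zCDP algorithm has risk at least $1/64$ for some $a$.

Under permutation symmetry, (3) reduces to a maximum over one integer.

**Corollary 4.5 (Proof in Appendix F.2).** In a coordinate-wise problem, suppose that $\mathcal G$ and $W$ are permutation invariant and $M_1\ge\dots\ge M_d$. Let $\gamma_s$ and $\omega_s$ be the largest numbers with $\gamma_s\sum_{j\le s}e_j\in\mathcal G$ and $\omega_s\sum_{j\le s}e_j\in W$. Up to a factor $\mathcal O(\log 2d)$,
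$$
\alpha_{\rm blk}(N)\asymp\max_{s\le d}\ \min\Big\{s\gamma_s\omega_s\min\{1,\sqrt s/N\},\ \ sM_s\omega_s^2\Big\}.
$$

**Table 1.** Rates from Corollary 4.5 for $M_j=j^{-a}$ with $a>0$, unit Lipschitz constants, unit radius, and $d\ge N^2$. Logarithmic factors are omitted. The first four earlier bounds are the best worst-case values of the DP-SkGD guarantee. The last is from Asi et al. (2021) and Gopi et al. (2023).

| Lipschitz structure | $W$ | Earlier bound | Minimax rate |
|---|---|---|---|
| Full block | $\ell_2$ ball | $\sqrt d/N$ | $N^{-2a/(2a+1)}$ |
| Single coordinates | $\ell_2$ ball | $d/N$ | $N^{-a/(a+1)}$ |
| All blocks of size $b$ | $\ell_2$ ball | $d/(\sqrt bN)$ | $N^{-2a/(2a+1)}+(\sqrt bN)^{-a/(a+1)}$ |
| Single coordinates | $\ell_1$ ball | $d/N$ | $N^{-(2a+2)/(2a+3)}$ |
| $\ell_q$ norm, $1<q<2$ | $\ell_q$ ball | $\sqrt d/N$ | $N^{-2\chi/(2\chi+1)}$, $\chi=a+\frac2q-1$ |

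### 4.3 Comparison

#### 4.3.1 Comparison with DP-SkGD and DP-CD

Let $S$ be the sampled block and $p_j=\mathrm{Prob}(j\in S)$. The convex guarantee of Maranjyan et al. (2024) has order
$$
\frac{\Sigma}{N}\Big(\sum_j\frac{M_j}{p_j}(w_j^\star)^2\Big)^{1/2},\qquad\Sigma^2=\mathbb E\Big[L_S^2\sum_{j\in S}\frac1{p_jM_j}\Big],
$$
when $w^0=0$. For any $g\in\mathcal G$, the Cauchy–Schwarz and Jensen inequalities give
$$
\Sigma^2\max_j\frac{M_j}{p_j}\ \ge\ \mathbb E\Big[L_S^2\sum_{j\in S}p_j^{-2}\Big]\ \ge\ \Big(\mathbb E\sum_{j\in S}\frac{|g_j|}{p_j}\Big)^2=\|g\|_1^2 .
$$
Over a unit $\ell_1$ or $\ell_2$ ball, the worst case of this guarantee is therefore at least $\max_{g\in\mathcal G}\|g\|_1/N$. This holds for every sampling and every $\mathbf M$.

The gap cannot be closed by a better analysis. Call an algorithm a *linear sketch method* if it sees the data only through answers $\mathbf C_k\nabla f(w_k)+\mathcal N(0,\mathbf I)$. The points $w_k$ and matrices $\mathbf C_k$ may be random and adaptive, subject to the composition budget $\sum_k2\max_{g\in\mathcal G}\|\mathbf C_kg\|_2^2\le N^2$. DP-CD and DP-SkGD have this form.

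**Proposition 4.6 (Proof in Appendix F.3).** Let $\mathcal G=[-1,1]^d$ and $\mathbf M=\mathbf I$, let $W$ be the unit $\ell_1$ ball, and let $d\ge\max\{4,N^2\}$. Then $\mathfrak R_\rho=\widetilde{\mathcal O}(N^{-2/3})$, while every linear sketch method has worst-case risk at least $1/12$.

#### 4.3.2 Comparison with Other Work

**Rates.** Talwar et al. (2014) bound the risk by the Gaussian width of the domain for Euclidean Lipschitz losses. They also obtain the exponent $2/3$ over the $\ell_1$ ball, which Mangold et al. (2023) reach by greedy CD. Asi et al. (2021), Bassily et al. (2021) and Gopi et al. (2023) treat $\ell_q$ and general norms. Li et al. (2022) and Ma et al. (2022) give dimension-free Euclidean upper bounds under spectral assumptions. To our knowledge, no earlier work determines the rate when the Lipschitz geometry, the smoothness matrix and $W$ vary independently.

**Techniques.** Output perturbation is due to Chaudhuri et al. (2011), and its iteration at shrinking radii to Feldman et al. (2020). Denoising a Gaussian release by projection, or with a cover, appears in Nikolov et al. (2013) and Błasiok et al. (2019). Our map $\phi$ is inspired by the Mazur map and its extension to Banach lattices (Odell and Schlumprecht, 1994). The lower bounds use packing (Hardt and Talwar, 2010; Bun and Steinke, 2016), padding (Bassily et al., 2014) and the fingerprinting lemma (Bun et al., 2017).

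We add two ingredients. Lemma 3.5 converts the stability of a regularized minimizer into Euclidean sensitivity. Lemma D.2 shows that a proximal step can be decoded without paying for the directions that smoothness makes harmless.

## 5 Conclusion and Future Work

We have determined what component Lipschitzness and matrix smoothness are worth for private convex optimization, up to polylogarithmic factors.

Several limitations remain. We did not optimize the constants or the logarithmic exponent, which is 17. Both variants assume exact proximal steps, and cover decoding can take exponential time. Outside the coordinate-wise case, our lower bound is for zCDP only. We do not treat composite or strongly convex objectives, or the weaker assumption that bounds only the diagonal entries of the Hessian.

## References

- Asi, H., Feldman, V., Koren, T., and Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
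- Bassily, R., Guzmán, C., and Nandi, A. (2021). Non-Euclidean differentially private stochastic convex optimization. *COLT*.
- Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. (2019). Towards instance-optimal private query release. *SODA*.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. *SODA*.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*, 12.
- Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
- Gopi, S., Lee, Y. T., Liu, D., Shen, R., and Tian, K. (2023). Private convex optimization in general norms. *SODA*.
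- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Li, X., Liu, D., Hashimoto, T., Inan, H., Kulkarni, J., Lee, Y. T., and Thakurta, A. (2022). When does differentially private learning not suffer in high dimensions? *NeurIPS*.
- Ma, Y.-A., Marinov, T., and Zhang, T. (2022). Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv preprint.
- Mangold, P., Bellet, A., Salmon, J., and Tommasi, M. (2022). Differentially private coordinate descent for composite empirical risk minimization. *ICML*.
- Mangold, P., Bellet, A., Salmon, J., and Tommasi, M. (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*.
- Maranjyan, A., Sadiev, A., and Richtárik, P. (2024). Differentially private random block coordinate descent. arXiv:2412.17054.
- Nesterov, Y. (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22.
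- Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. *STOC*.
- Odell, E. and Schlumprecht, T. (1994). The distortion problem. *Acta Math.*, 173.
- Safaryan, M., Hanzely, F., and Richtárik, P. (2021). Smoothness matrices beat smoothness constants. *NeurIPS*.
- Talwar, K., Thakurta, A., and Zhang, L. (2014). Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

# Appendix

## A Table of Frequently Used Notation

| Notation | Meaning |
|---|---|
| $\mathcal B$, $\mathcal G$ | unit balls of the sketch norm and its dual |
| $\mathcal E$ | unit ball of the $\mathbf M$-seminorm |
| $\psi$, $\phi$, Gap | regularizer, lift and midpoint gap from Lemma 3.5 |
| $r_t$, $m_t$ | radius and information budget of step $t$ |

We often use that $\Lambda\ge3$, $T+2\le\Lambda$, $2N\le\tau_0<4N$, and $1/16<m_t\le N^2/4$ for $t<T$.

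## B Proof of Lemma 3.5

**Construction.** Replace $\mathcal P$ by its closed convex hull. Discard directions whose weight is always zero, and rescale the others so that $\max_{p\in\mathcal P}p_j=1$. These operations do not change the norm. Averaging the maximizers gives a point $p^0\in\mathcal P$ with all entries at least $1/D$.

Put $\gamma=1-1/\Lambda$ and $\mathcal Q=\{p\in\mathcal P:p_j\ge1/(2D)\text{ for all }j\}$. Define
$$
\psi(x)=\min\Big\{\sum_j\xi_j^2/p_j^{\gamma}:\ \sum_j\xi_ja_j=x,\ p\in\mathcal Q\Big\}.
$$
For a minimizing pair $(\xi,p)$, set
$$
y_j=\xi_jp_j^{-\gamma/2},\qquad z_j=y_j\frac{\log p_j}{\Lambda},\qquad\phi(x)=(y_j,z_j)_j .
$$
On $\mathcal Q$ we have $|\log p_j|\le\Lambda$ and $p_j\le p_j^\gamma\le ep_j$.

**Part 1.** The function $\xi^2/p^\gamma$ is jointly convex, so $\sqrt\psi$ is a norm. The square of its dual norm is $\max_{p\in\mathcal Q}\sum_jp_j^\gamma\langle a_j,g\rangle^2$. Since $(p+p^0)/2\in\mathcal Q$ for every $p\in\mathcal P$, this quantity lies between $\|g\|_*^2/2$ and $e\|g\|_*^2$. Duality gives part 1.

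**Part 2.** Let $(\xi,p)$ and $(\xi',p')$ be minimizers for $x$ and $x'$. A bar denotes the average of a primed and an unprimed quantity. The pair $(\bar\xi,\bar p)$ is feasible for $\bar x$, so
$$
\mathrm{Gap}(x,x')\ge\sum_j\Gamma_j,\qquad\Gamma_j=y_j^2+y_j'^2-2\bar\xi_j^2/\bar p_j^{\gamma}.
$$
Fix $j$ and drop the index. Write
$$
q=p^\gamma,\quad q'=p'^\gamma,\quad c=\sqrt{\tfrac q{q+q'}},\quad c'=\sqrt{\tfrac{q'}{q+q'}},\quad L=\log\tfrac p{p'},\quad h=\tfrac{|p-p'|}{p+p'}=\tanh\tfrac{|L|}2 .
$$
Since $c+c'\ge1$, $|L|\le\Lambda$, and $\tanh$ is concave on $[0,\infty)$,
$$
|c-c'|\le|c^2-c'^2|=\tanh\tfrac{\gamma|L|}2\le h,\qquad 2h\le|L|\le2\Lambda h.\tag{5}
$$

Let $A=cy+c'y'$ and $B=c'y-cy'$. Then $A^2+B^2=y^2+y'^2$ and $2\bar\xi^2=\bar qA^2$. The binomial series gives
$$
\frac{\bar q}{\bar p^\gamma}=\frac{(1+h)^\gamma+(1-h)^\gamma}2\le1-\frac{\gamma(1-\gamma)}2h^2\le1-\frac{h^2}{4\Lambda}.
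$$
Hence $\Gamma\ge\Delta/(4\Lambda)$, where $\Delta=B^2+h^2A^2$.

Next, $y-y'=(c-c')A+(c+c')B$, so $(y-y')^2\le3\Delta$. Also $h^2y'^2\le\Delta$, and
$$
z-z'=(y-y')\frac{\log p}\Lambda+\frac{y'L}\Lambda.\tag{6}
$$
By (5), $|z-z'|\le(\sqrt3+2)\sqrt\Delta$. Therefore $(y-y')^2+(z-z')^2\le17\Delta\le68\Lambda\Gamma$. Summing over $j$ proves part 2. The case $x=x'$ shows that $\phi$ does not depend on the chosen minimizer.

**Part 3.** Since $\bar p\in\mathcal P$ and $\bar q_j\le e\bar p_j$, Cauchy–Schwarz gives
$$
\|x-x'\|^2\le\sum_j\frac{(\xi_j-\xi_j')^2}{\bar p_j}\le2e\sum_j(c_jy_j-c_j'y_j')^2 .
$$
By (5) and (6),
$$
|cy-c'y'|\le|y-y'|+\tfrac12|y'L|\le\Lambda|y-y'|+\tfrac\Lambda2|z-z'|.
$$
Thus $\|x-x'\|^2\le\frac{5e}2\Lambda^2\|\phi(x)-\phi(x')\|_2^2$, which proves part 3.

**Diagonal norms.** After rescaling, $a_j=\|e_j\|_*e_j$, so $x_j=\|e_j\|_*y_jp_j^{\gamma/2}$. This is the inversion formula in (2). The inequality in (2) follows by using the same $p$ for the vector $(\kappa_jx_j)_j$. ∎

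## C Privacy Analysis

**Proof of Theorem 4.1.** Fix the earlier releases, and hence $w^t$ and $\Omega_t$. The minimizer in step 1 exists by coercivity. It is unique because parts 2 and 3 of Lemma 3.5 make $\psi$ strictly convex.

For two neighboring datasets, write $F(x)=f(w^t+r_tx)$ and $F'(x)=f'(w^t+r_tx)$. Let $x$ and $x'$ be the corresponding minimizers. Compare each with the midpoint $\bar x$, add the two inequalities, and use convexity of $F$, $F'$ and $\Omega_t$. This gives
$$
\lambda\,\mathrm{Gap}(x,x')\le\tfrac12\big[(F-F')(x')-(F-F')(x)\big]\le\frac{r_t}n\|x-x'\|.
$$
By parts 2 and 3 of Lemma 3.5,
$$
\|\phi(x)-\phi(x')\|_2\le\frac{204\Lambda^2r_t}{\lambda n}=\frac{204\Lambda^2\tau_t}{K^3n}.
$$
Since $\sigma_t=\tau_t/(K^2N)$, the release has zCDP parameter at most $(204\Lambda^2/K)^2\rho/2\le\rho/T$. Decoding is post-processing, so composition over the $T$ steps gives $\rho$-zCDP. The $(\epsilon,\delta)$ claim is fact 4 of Section 3.3. ∎

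## D Proof of Utility Guarantees

Assume $\alpha>\alpha_{\rm cov}(N)$ for DP-Lift-C, and $\alpha\ge6\alpha_{\rm blk}(N)$ for DP-Lift-B. The condition in (1) is monotone in $\alpha$, so in the first case $|Z_t|\le e^{m_t}$.

Smoothness gives $f^\star\le f(w)-s\langle\nabla f(w),v\rangle+\frac{s^2}2\|v\|_{\mathbf M}^2$ for all real $s$. Hence
$$
f(w+v)-f(w)\le\sqrt{2(f(w)-f^\star)}\,\|v\|_{\mathbf M}+\tfrac12\|v\|_{\mathbf M}^2.\tag{7}
$$

Let $V_t=J_t(x^t)-f^\star$. Say that step $t$ *succeeds* if the decoder's output satisfies $\psi(x^t-\hat x^t)\le1/4$. For block decoding, we also require $|x_j^t-\hat x_j^t|\le|x_j^t|$ for all $j$.

**Lemma D.1.** In the coordinate-wise case, for every $t<T$, every $u\in W$ is a sum $u_1+u_2+u_3$ of vectors with disjoint supports such that
$$\|u_1\|\le\tau_t\alpha,\qquad\|u_2\|_{\mathbf M}^2\le\alpha,\qquad|\mathrm{supp}\,u_3|\le6\lfloor m_t\rfloor.$$

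**Lemma D.2.** Conditionally on any past with $V_t\le\Lambda\lambda$, step $t$ succeeds with probability at least $1-e^{-2\Lambda}$.

### D.1 Upper Bounds in Theorems 4.2 and 4.3

**Initialization.** We can write $w^\star=w^0+b+v$ with $\|b\|\le\tau_0\alpha$ and $\|v\|_{\mathbf M}^2\le\alpha$. For cover decoding, this holds because $m_0\le1/4$ forces $|Z_0|=1$. For block decoding it follows from Lemma D.1, which also gives $b\in W$. Testing $x=b/r_0$ yields
$$
V_0\le\alpha/2+2\lambda/K^2+K^2\alpha\le\lambda .
$$

**Induction.** Suppose that $V_t\le(t+1)\lambda$ and that step $t$ succeeds. Then $\psi(x^t)\le\Lambda$, so $\psi(\hat x^t)\le4\Lambda$ and no reset occurs. The vector $x=2(x^t-\hat x^t)$ satisfies
$$
w^{t+1}+r_{t+1}x=w^t+r_tx^t,\qquad\psi(x)\le1,\qquad\Omega_{t+1}(x)=\Omega_t(x^t).
$$
For block decoding, the last identity holds because $r_{t+1}x$ is obtained by shrinking the coordinates of $r_tx^t\in W$. Hence $V_{t+1}\le V_t+\lambda$.

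By Lemma D.2, all steps succeed except with probability $Te^{-2\Lambda}\le1/N$. When they all succeed,
$$
f(w^T)-f^\star\le V_{T-1}+r_{T-1}\|x^{T-1}-\hat x^{T-1}\|\le(T+1)\lambda .
$$

**The failure event.** The reset rule always ensures
$$
\|w^T-w^0\|\le2r_0\sqrt{4e\Lambda}\le N\lambda/2.\tag{8}
$$
Also, $f(w^0)-f^\star\le\alpha/2+\tau_0\alpha\le N\lambda/2$. The excess risk therefore never exceeds $N\lambda$, and its expectation is at most $(T+2)\lambda\le\Lambda K^4\alpha$.

The $(\epsilon,\delta)$ upper bound follows from Theorem 4.1 and (4), with $c=3\sqrt{\log(1/\delta)}$. ∎

### D.2 Proof of Auxiliary Lemmas

**Proof of Lemma D.1.** Put $k=\lfloor m_t\rfloor$, $\theta=\sqrt{k+1}/N$ and $a=\alpha/6$. Then $k+1\le N^2$ and $\theta\ge1/\tau_t$. By (3), every nonnegative $g\in\mathcal G$ satisfies
$$
\sum_j\min\{\theta g_j|u_j|,\ M_ju_j^2,\ a/k\}\le2a .
$$
When $k=0$, omit the third option here and below.

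Write each minimum as a minimum over probability vectors $(\kappa_j^1,\kappa_j^2,\kappa_j^3)$. The resulting expression is affine in $g$ and in $\kappa$, and both range over compact convex sets. The minimax theorem gives weights with
$$
\theta\,\big\|(\kappa_j^1u_j)_j\big\|+\sum_j\kappa_j^2M_ju_j^2+\frac ak\sum_j\kappa_j^3\le2a .
$$
Assign each $j$ to a class $i$ with $\kappa_j^i\ge1/3$, and let $u_i$ be the restriction of $u$ to class $i$. Then $\theta\|u_1\|\le6a$, $\|u_2\|_{\mathbf M}^2\le6a$, and class 3 has at most $6k$ elements. ∎

In both proofs of Lemma D.2, write $x=x^t$ and $r=r_t$. The hypothesis gives $f(w^t+rx)-f^\star\le\Lambda\lambda$ and $\psi(x)+\Omega_t(x)/\lambda\le\Lambda$.

**Proof of Lemma D.2 for cover decoding.** Define a seminorm $\nu$ by
$$
\nu(z)^2=\min_{x'}P_z(x'),\qquad P_z(x')=\psi(x')+\frac{\|z-rx'\|_{\mathbf M}^2}{K^2\alpha}.
$$
Let $w\in W$ attain the minimum in $\Omega_t(x)$, and put $z=w-w^t$. Then $\nu(z)^2\le P_z(x)\le\Lambda$.

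*Step 1: $x$ nearly minimizes $P_z$.* Let $x^\circ$ minimize $P_z$. Both $z-rx$ and $z-rx^\circ$ have $\mathbf M$-seminorm at most $K\sqrt{\Lambda\alpha}$. Therefore $\|r(x^\circ-x)\|_{\mathbf M}\le2K\sqrt{\Lambda\alpha}$. From $J_t(x)\le J_t(x^\circ)$ and (7),
$$
P_z(x)-\nu(z)^2\le\frac{f(w^t+rx^\circ)-f(w^t+rx)}\lambda\le\frac{2\sqrt2\,\Lambda}K+\frac{2\Lambda}{K^2}\le\frac{3\Lambda}K .
$$

*Step 2: the lift of $x$ is close to that of a candidate.* Choose $c\in Z_t$ with $w-c\in\tau_t\alpha\mathcal B+\sqrt\alpha\mathcal E$, and put $z'=c-w^t$. Then $x_c$ minimizes $P_{z'}$, and $\nu(z-z')^2\le3/K^2$. So $\bar z=(z+z')/2$ is within $\nu$-distance $1/K$ of both $z$ and $z'$.

Evaluate $P_{\bar z}$ at $(x+x_c)/2$ and use convexity of $\|\cdot\|_{\mathbf M}^2$. This gives
$$
\mathrm{Gap}(x,x_c)\le P_z(x)+\nu(z')^2-2\nu(\bar z)^2\le\frac{3\Lambda}K+\frac{4\nu(\bar z)}K+\frac2{K^2}\le\frac{7\Lambda}K .
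$$
By Lemma 3.5, $\|\phi(x)-\phi(x_c)\|_2\le\beta:=22\Lambda/\sqrt K$.

*Step 3: decoding.* There are at most $e^{m_t}$ unit vectors pointing from $\phi(x_c)$ to the other lifted candidates, and they do not depend on $\eta^t$. With probability at least $1-e^{-2\Lambda}$, the inner product of $\eta^t$ with each of them is at most
$$
\beta':=\sigma_t\sqrt{2(m_t+2\Lambda)}\le\sqrt{66\Lambda}/K^2 .
$$
The nearest candidate $\hat x$ satisfies
$$
\|\phi(\hat x)-\phi(x_c)\|_2^2\le2\big\langle\tilde\phi^t-\phi(x_c),\ \phi(\hat x)-\phi(x_c)\big\rangle .
$$
Hence $\|\phi(\hat x)-\phi(x)\|_2\le3\beta+2\beta'\le67\Lambda/\sqrt K$. Parts 1 and 3 of Lemma 3.5 now give $\psi(x-\hat x)\le18\cdot67^2\Lambda^4/K<1/4$. ∎

**Proof of Lemma D.2 for block decoding.** Write $\phi(x)=(y_j,z_j)_j$. Apply Lemma D.1 to $u=rx\in W$. Put $x_{(i)}=u_i/r$ and $U=\mathrm{supp}\,u_3$.

*Step 1: the lift is nearly supported on $U$.* The vector $x-x_{(2)}$ is feasible. Optimality of $x$ and (7) give
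$$
\psi(x)-\psi(x_{(1)}+x_{(3)})\le\frac{\sqrt{2\Lambda\lambda\alpha}+\alpha/2}\lambda\le\frac{\sqrt\Lambda}K .
$$
Since $\psi(x_{(1)})\le2/K^2$ and $\psi(x_{(1)}+x_{(3)})\le\Lambda$, the triangle inequality for $\sqrt\psi$ gives
$$
\psi(x_{(1)}+x_{(3)})-\psi(x_{(3)})\le2\sqrt{2\Lambda}/K .
$$
By (2), $\psi(x_{(3)})\le\sum_{j\in U}y_j^2$. Therefore
$$
\sum_{j\notin U}y_j^2\le\psi(x)-\psi(x_{(3)})\le4\sqrt\Lambda/K\le0.01 .
$$

*Step 2: decoding.* With probability at least $1-e^{-2\Lambda}$, every noise entry has magnitude at most $\sigma_t\sqrt{6\Lambda}\le\vartheta_t/K$. Work on this event.

Outside $S_t$ we have $|y_j|\le2\vartheta_t$, so
$$
\sum_{j\notin S_t}y_j^2\le0.01+6m_t\cdot4\vartheta_t^2=0.07 .
$$
On $S_t$, both $|\tilde y_j/y_j-1|$ and $|\tilde z_j/\tilde y_j-z_j/y_j|$ are at most $2/K$. The inversion formula then gives $|\hat x_j/x_j-1|\le3\Lambda/K$.

Thus $|x_j-\hat x_j|\le|x_j|$ for every $j$. Finally, (2) gives $\psi(x-\hat x)\le0.07+(3\Lambda/K)^2\Lambda<1/4$. ∎

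## E Proof of Lower Bounds

### E.1 Lower Bound in Theorem 4.2

Suppose that a $\rho$-zCDP algorithm has worst-case risk at most $a>0$. Fix $\tau\ge1$, and put $k=\lceil n/(4\tau)\rceil$ and $\theta=k/n$. Define
$$
F(x)=\min_u\big\{\theta\|u\|+\tfrac12\|x-u\|_{\mathbf M}^2\big\}.\tag{9}
$$
This function is convex, nonnegative and $\theta$-Lipschitz, and $F(0)=0$. If $u$ is optimal at $x$, then
$$F(x+v)\le F(x)+\langle\mathbf M(x-u),v\rangle+\tfrac12\|v\|_{\mathbf M}^2.$$
So $F$ is differentiable and $\mathbf M$-smooth.

For $z\in W$, give $k$ records the loss $F(\cdot-z)/\theta$ and give the others the zero loss. Then $f=F(\cdot-z)$, and all three assumptions hold. By Markov's inequality, with probability at least $3/4$ the output lies in $z+A$, where
$$
A=\frac{4a}\theta\mathcal B+\sqrt{8a}\,\mathcal E .
$$
Choose a maximal $Z\subset W$ for which the sets $z+A$ are disjoint. Then $Z+2A$ covers $W$, and $2A\subset32a\tau\mathcal B+\sqrt{32a}\,\mathcal E$.

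Any two of the output laws have KL divergence at most $\rho k^2$. Suppose $|Z|\ge2$. Two of the laws are then at total variation distance at least $1/2$, so Pinsker's inequality gives $\rho k^2\ge1/2$. Since $\rho<1/2$, this forces $k\ge2$, and hence $k\le n/(2\tau)$. Fano's inequality gives
$$
\log|Z|\le\tfrac43(\rho k^2+\log2)\le4\rho k^2\le(N/\tau)^2 .
$$
The final bound is trivial if $|Z|=1$. Thus $32a$ satisfies the condition in (1). ∎

### E.2 Lower Bound in Theorem 4.3

In this proof $N=n\epsilon$. Let $(k,g,w)$ attain $a=\alpha_{\rm blk}(N)$, and assume $a>0$. Put $s=k+1$ and
$$c_j=\min\Big\{\frac{\sqrt s}N|g_jw_j|,\ M_jw_j^2\Big\}.$$

**Grouping the coordinates.** We have $\sum_j\min\{c_j,a/s\}\ge a$. This is immediate if at least $s$ entries reach $a/s$, and otherwise it follows from $\mathrm{tail}_k(c)=a$.

Make each truncated entry that is at least $a/(2s)$ a group by itself. Collect the smaller entries greedily until each group reaches $a/(2s)$. Every group has truncated mass at most $a/s$, and less than $a/(2s)$ is left over. So there are at least $s$ groups, of which we keep $U_1,\dots,U_s$.

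Decrease the $c_j$ so that $\sum_{j\in U_b}c_j=a/(2s)$ for each $b$, and discard coordinates with $c_j=0$. Define
$$
Y_b(x)=\frac{2s}a\sum_{j\in U_b}c_j\frac{x_j}{w_j}.
$$

**The losses.** Let $h(t)=t^2/2$ for $|t|\le2$, and $h(t)=2|t|-2$ otherwise. Let $n'=\lceil\sqrt s/(25\epsilon)\rceil\le n$. For $\zeta^1,\dots,\zeta^{n'}\in\{\pm1\}^s$, give record $i\le n'$ the loss
$$
\ell(x;\zeta^i)=\frac n{n'}\cdot\frac a{100s}\sum_{b=1}^sh\big(Y_b(x)-\zeta_b^i\big).
$$
Give the remaining records the zero loss. We check the three assumptions.

- Since $|h'|\le2$, on grouped coordinates $|\partial_j\ell|\le Nc_j/(\sqrt s|w_j|)\le|g_j|$. The other partial derivatives vanish, so $\nabla\ell\in\mathcal G$.
- By Jensen's inequality, $\frac a{100s}\sum_bY_b(v)^2\le\sum_jc_jv_j^2/w_j^2\le\|v\|_{\mathbf M}^2$. Since $h'$ is 1-Lipschitz, $f$ is $\mathbf M$-smooth.
- Let $\bar\zeta$ be the mean of the $\zeta^i$. The point with $x_j=\bar\zeta_bw_j$ on $U_b$, and zero elsewhere, minimizes $f$ and lies in $W$.

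Let $\hat\zeta_b$ be $Y_b(w^{\rm priv})$ clipped to $[-1,1]$. Then
$$
f(w^{\rm priv})-f^\star\ge\frac a{200s}\|\hat\zeta-\bar\zeta\|_2^2 .
$$
By Jensen's inequality, it suffices to find a distribution of datasets under which $\mathrm{err}:=\mathbb E\|\hat\zeta-\bar\zeta\|_1/s$ is at least $1/6$.

**Fingerprinting.** Draw $p$ uniformly from $[-1,1]^s$. Given $p$, draw all signs independently with $\mathbb E\zeta_b^i=p_b$.

If $n'=1$, round $\hat\zeta_b$ to a random sign with mean $\hat\zeta_b$. By privacy, this sign differs from $\zeta_b^1$ with probability at least $(1-\delta)/(1+e)>1/4$. So $\mathrm{err}>1/2$.

Now let $n'\ge2$, so that $n'\epsilon\le2\sqrt s/25$. Put $X_i=\langle\hat\zeta,\zeta^i-p\rangle$ and $G_b(p)=\mathbb E[\hat\zeta_b\mid p]$. Differentiating the product law and integrating by parts gives
$$
\sum_i\mathbb EX_i=\sum_b\mathbb E\big[(1-p_b^2)\,\partial_bG_b(p)\big]=2\sum_b\mathbb E[p_b\hat\zeta_b]\ge s\Big(\frac23-2\,\mathrm{err}\Big).
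$$
The last step uses $\mathbb E[p_b\bar\zeta_b]=1/3$.

Define $X_i'$ like $X_i$, but run the algorithm with record $i$ independently resampled given $p$. Then $\mathbb EX_i'=0$ and $\mathbb E|X_i'|\le\sqrt s$. Both $X_i$ and $X_i'$ have magnitude at most $2s$. Applying privacy to their positive and negative parts yields
$$
\mathbb EX_i\le\sinh(\epsilon)\sqrt s+4s\delta\le1.2\,\epsilon\sqrt s+4s\delta .
$$
Hence $\sum_i\mathbb EX_i\le2.4s/25+s/6<s/3$. Comparing the two bounds gives $\mathrm{err}>1/6$. ∎

## F Remaining Proofs

### F.1 Proof of Theorem 4.4

**Part (a).** The case $R=0$ is trivial. Put $\rho'=\rho/(2I+2)$ and $N'=n\sqrt{\rho'}$. For $i=0,\dots,I$, run DP-Lift-B with budget $\rho'$ and target $\alpha_i=6R2^{-i}$. Let $w_{(i)}$ be the output, and let $\lambda_i=K^4\alpha_i$.

By (8), $\|w_{(i)}\|\le N'\lambda_i$ on every dataset. Given $w_{(i)}$, the statistic $f(w_{(i)})-f(0)$ therefore has sensitivity at most $2\lambda_i\sqrt{\rho'}$. Release it with noise $2\lambda_i\xi_i$, where $\xi_i\sim\mathcal N(0,1)$. The total privacy cost is at most $\rho$.

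Return the candidate that minimizes the released value plus $2\lambda_i\sqrt{2I}$. For any fixed $i$, the returned point satisfies
$$
f(w^{\rm priv})\le f(w_{(i)})+2\lambda_i(\xi_i+\sqrt{2I})+\sum_l2\lambda_l\big(-\xi_l-\sqrt{2I}\big)_+ .
$$
The last sum has expectation at most $24K^4Re^{-I}$.

Take the largest $i$ with $\alpha_i\ge6\alpha_{\rm blk}(N')$. It exists because $\alpha_{\rm blk}\le R$. Then $\alpha_i\le12\alpha_{\rm blk}(N')+6R2^{-I}$, and Theorem 4.3 together with (4) gives the claim.

**Part (b).** If $a$ is known, rotate so that $\mathbf M_a$ is diagonal. Theorem 4.3 and Corollary 4.5 give risk $\widetilde{\mathcal O}(1/N)$.

For the lower bound, draw $a$ uniformly from the unit sphere. Give every record the loss $F(\cdot-a)$, where $F$ is defined by (9) with $\theta=1$ and $\mathbf M=\mathbf M_a$. Any output $w$ with excess risk at most $1/32$ satisfies $\langle a,w\rangle\ge1/2$ and $\|w\|_2\le2\sqrt N$.

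If $w$ is independent of $a$, this event has probability at most $e^{-d/(32N)}$. This uses the spherical cap bound $\mathrm{Prob}(a_1\ge t)\le e^{-dt^2/2}$.

The actual output law has KL divergence at most $N^2$ from the output law on the all-zero dataset. By data processing, the event therefore has probability at most
$$\frac{(N^2+\log2)\cdot32N}d\le\frac12.$$
The average risk is thus at least $1/64$. ∎

### F.2 Proof of Corollary 4.5

Let $\beta$ be the maximum in the statement.

For the lower bound, take $g=\gamma_s\sum_{j\le s}e_j$, $w=\omega_s\sum_{j\le s}e_j$ and $k+1=\min\{\lceil s/2\rceil,\lfloor N^2\rfloor\}$. At least $s/2$ of the first $s$ entries remain in the tail, which gives $\alpha_{\rm blk}\ge\beta/(2\sqrt2)$.

For the upper bound, fix $k,g,w$ and put $\theta=\sqrt{k+1}/N$. Each of the conditions $|g_j|>\gamma_s$, $|w_j|>\omega_s$ and $M_j>M_s$ holds for at most $s-1$ indices. So the $i$-th largest entry in (3) is at most $\min\{\theta\gamma_s\omega_s,M_s\omega_s^2\}$ with $s=\lceil i/3\rceil$.

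For $i>k$ we have $\theta\le\sqrt3\min\{1,\sqrt s/N\}$, so this entry is at most $3\sqrt3\,\beta/i$. Summing over $i$ gives $\alpha_{\rm blk}\le6\beta\log(ed)$. ∎

### F.3 Proof of Proposition 4.6

The upper bound follows from Theorem 4.3 and Corollary 4.5, with $\gamma_s=1$ and $\omega_s=1/s$.

Let $h(t)=t^2/2$ for $|t|\le1$, and $h(t)=|t|-1/2$ otherwise. Define $f_0(w)=\sum_ih(w_i)$ and $f_j(w)=f_0(w-e_j)$. Let $P_j$ be the law of the transcript when every record has loss $f_j$. All these datasets satisfy the assumptions.

The gradients of $f_j$ and $f_0$ differ only in coordinate $j$, and by at most 1. Averaging over sign vectors shows that $\|\mathbf C\|_F^2\le\max_{g\in\mathcal G}\|\mathbf Cg\|_2^2$. The chain rule and the budget constraint then give
$$
\sum_{j=1}^d\mathrm{KL}(P_0\|P_j)\le\tfrac12\,\mathbb E_{P_0}\sum_k\|\mathbf C_k\|_F^2\le N^2/4 .
$$
The events $\{f_j(w^{\rm priv})<1/4\}$ are disjoint for $j=1,\dots,d$. By Pinsker's and Jensen's inequalities, their average probability under the respective $P_j$ is at most
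$$\frac1d+\sqrt{\frac{N^2}{8d}}<\frac23.$$
So for some $j$ the risk is at least $1/12$. ∎
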